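# Exponential Instability of Online Learning by Cyclic Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several online learning methods, including the SPICE predictor of Zachariah, Stoica and Schön, absorb each new sample by running $L$ cycles of coordinatewise minimization from the previous weights. We show that such methods can amplify their own errors, however large $L$ is. For least squares with independent samples of $p$ correlated Gaussian features, the risk can grow exponentially in the number of samples and reach $\exp(p^{1/3-o(1)})$. The same holds for the Lasso with a polynomially small penalty, and for SPICE after polynomially many zero samples. On bounded, noise-free, independent data, the risk of online SPICE can grow like any prescribed power of the sample size for exponentially many samples, although the exact minimizer soon has zero risk. We also determine the worst case: the prediction error of online SPICE scales as the $p$th power of the dynamic range of the features, against at most the first power for the exact minimizer. Logarithmically many full solves remove the instability.

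## 1 Introduction

An online predictor must absorb a stream of samples
$$(\boldsymbol\phi_1,y_1),\ (\boldsymbol\phi_2,y_2),\ \dots$$
at a fixed cost per sample, where $\boldsymbol\phi_i$ contains $p$ features. When the weights of a linear predictor are defined by a convex cost, a common approach is to keep the previous weights and improve them by $L$ cycles of coordinatewise minimization at each new sample. We call this *online cyclic minimization*. It has been used with three costs:

1) *Least squares*, as in the Euclidean direction search method of adaptive filtering [1].
2) The *Lasso* [2].
3) The *SPICE* cost, a weighted square-root Lasso obtained by covariance fitting [3, 4].

Zachariah, Stoica and Schön [4] give a distribution-free bound on the divergence of SPICE from the best sparse predictor, together with a runtime of $O(nLp^2)$ for $n$ samples. The bound concerns the exact minimizer, whereas the runtime concerns the online iterate. The link between the two is empirical: small values of $L$, including $L=1$, worked well. The analysis for finite $L$ was already left open in [3, Remark 1].

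The existing convergence theory for such schemes is asymptotic, with $p$ fixed and $n\to\infty$ [2, 5]. Yang and Sun [6] recently observed that inexact online Lasso iterates may leave the cone on which the usual statistical analysis rests. Lower bounds for cyclic minimization of a single cost, such as [7], show slow progress, but there the cost can never increase. We know of no earlier result showing that the online scheme is unstable.

In this paper we ask how far the guarantees of the minimizer can be extended to the iterate. We prove that:

- Independent Gaussian samples can make the risk grow exponentially, for every $L$.
- With features in $\{0,\frac14,1\}$, the expected risk of online SPICE can be at least a constant times $n^2$ up to $n=2^p$, for every $L$.
- The divergence bound of [4] cannot hold for the iterate unless $L\ge 2^{p-7}$.
- The worst-case prediction error of online SPICE has exponent exactly $p$ in the dynamic range.

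Section 2 defines the methods. Section 3 treats Gaussian regressors, and Section 4 treats bounded regressors and gives the matching upper bound. Section 5 describes a stable alternative. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\ell=\ln p$. The last unit vector of $\mathbb R^n$ is $\mathbf i_n$. The letters $c,C$ denote positive absolute constants.

*Abbreviations:* Independent and identically distributed (i.i.d.). With probability tending to one as $p\to\infty$ (w.h.p.).

## 2 Learning problem

After $n$ samples, let $\boldsymbol\Phi$ be the regressor matrix, with columns $\mathbf c_j$, and let $\mathbf r=\mathbf y-\boldsymbol\Phi\mathbf w$ be the residual. Up to a factor $\sqrt n$, the SPICE cost of [4] with all features penalized is
$$V_n(\mathbf w)=\|\mathbf r\|+\frac1{\sqrt n}\sum_j\|\mathbf c_j\|\,|w_j|.\tag{1}$$
We also consider the Lasso cost
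$$\tfrac12\|\mathbf r\|^2+\lambda_n\|\mathbf w\|_1,\tag{2}$$
where $\lambda_n\ge0$ is a given sequence. Least squares is the case $\lambda_n=0$.

Online cyclic minimization starts from $\mathbf w_0=\mathbf 0$ and obtains $\mathbf w_n$ from $\mathbf w_{n-1}$ by $L\ge1$ cycles. A cycle minimizes the cost exactly over each weight in turn, in a fixed order. As in [4, Algorithm 1], a zero column receives weight zero, and SPICE returns $\mathbf w_1=\mathbf 0$. Exact minimizers are also taken to vanish on zero columns.

With $\mathbf u=\mathbf c_j/\|\mathbf c_j\|$, the step on weight $j$ changes the residual to
$$\mathbf r^+=(\mathbf I-\mathbf u\mathbf u^\top)\mathbf r+\eta\,\mathbf u,\qquad
|\eta|\le\begin{cases}\|(\mathbf I-\mathbf u\mathbf u^\top)\mathbf r\|/\sqrt{n-1}&\text{for (1)},\ n\ge2,\\ \lambda_n/\|\mathbf c_j\|&\text{for (2)}.\end{cases}\tag{3}$$
These bounds are the scalar optimality conditions $|\mathbf u^\top\mathbf r^+|\le\|\mathbf r^+\|/\sqrt n$ and $|\mathbf c_j^\top\mathbf r^+|\le\lambda_n$. In particular, a SPICE step removes a residual that is parallel to its column, and changes nothing if the residual is zero.

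We measure performance by the one-step error $\varepsilon_n=y_n-\boldsymbol\phi_n^\top\mathbf w_{n-1}$ and by the risk on a fresh sample,
$$\mathcal R(\mathbf w)=\mathrm E\big[|y-\boldsymbol\phi^\top\mathbf w|^2\big].\tag{4}$$
When a sparse vector $\mathbf w_\star$ fits the data exactly, the divergence bound of [4, Result 7] reads
$$\Delta_\star=\frac1n\|\boldsymbol\Phi(\mathbf w-\mathbf w_\star)\|^2\le\frac2nV_n(\mathbf w_\star)^2.\tag{5}$$
The exact minimizer satisfies (5), since $\|\mathbf r\|\le V_n(\mathbf w)\le V_n(\mathbf w_\star)$. In the simplest case it does much better.

**Result 1.** *Let $n\ge2$. Suppose that $\mathbf y=\mathbf c_k\neq\mathbf 0$ and that no other nonzero column is parallel to $\mathbf y$. Then the minimizer of (1) has $w_k=1$ and all other weights zero.*

*Proof.* With $t=n^{-1/2}<1$,
$$V_n(\mathbf w)\ge\|\mathbf r\|+t\|\boldsymbol\Phi\mathbf w\|\ge(1-t)\|\mathbf r\|+t\|\mathbf y\|.$$
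The stated weights attain $t\|\mathbf y\|$. Attaining this value forces $\mathbf r=\mathbf 0$ and forces every $\mathbf c_jw_j$ to be a nonnegative multiple of $\mathbf y$. ∎

## 3 Gaussian regressors

For large $p$, set
$$N=\lfloor p^{1/3}/\ell^4\rfloor,\quad K=N\lceil\ell^5\rceil,\quad M=K\lceil\ell\rceil,\quad T=NK,\quad\vartheta=\frac{\pi}{2M}.\tag{6}$$
Then $TM=O(p/\ell)$, so $D=p-3-TM\ge p/2$. Let $\xi_1,\dots,\xi_{D+2},z_0,\dots,z_T$ be independent standard Gaussian variables. The features, in the order in which they are visited, are:

- $\xi_1$, $\xi_2$ and $z_0$;
- for $k=1,\dots,T$, the *$k$th arc*, which consists of
$$\cos(l\vartheta)\,z_{k-1}+\sin(l\vartheta)\,z_k,\qquad l=1,\dots,M;\tag{7}$$
- $\xi_3,\dots,\xi_{D+2}$.

Every feature has unit variance, and the middle block is finely interpolated white noise. The output $y$ may be any zero-mean, unit-variance variable that is jointly Gaussian with the features and uncorrelated with $\xi_1$. It may be noisy or noise-free. The zero predictor has risk one.

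**Result 2.** *Draw i.i.d. samples from this distribution and let $L\ge1$ be arbitrary. Apply online cyclic minimization to one of the following:*

*(a) least squares;*

*(b) the Lasso, with $L\lambda_n\le p^{-100}$;*

*(c) SPICE, where the stream begins with at least $p^{200}$ zero samples $(\mathbf 0,0)$ and may contain further zero samples at positions independent of the Gaussian data.*

*Then w.h.p., uniformly in $L$, the weights held after $m$ Gaussian samples have Gaussian risk*
$$\boxed{\mathcal R(\mathbf w)\ge e^{m}\quad\text{for all}\quad120\ln p\le m\le p^{1/3}/\ln^4p.}\tag{8}$$

*Proof.* See Appendix A. ∎

The costs themselves are not the cause. Suppose that $y$ equals one of the features. The exact Lasso minimizer with $\lambda_n>0$ then has $\|\mathbf w\|_1\le1$ and risk at most $4$. By Result 1, the exact SPICE minimizer almost surely has zero risk from the second Gaussian sample on.

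**Remark 1.** The idea of the proof is as follows. Along an arc the column turns slowly. The residual stays orthogonal to it and is rotated with almost no loss of length. Each arc typically changes the coefficient of one $z_k$ by about $|\varepsilon|/m$, where $\varepsilon$ is the latest one-step error. These changes largely cancel on the training inputs, but their squares add up on a fresh input. After many more than $m^2$ arcs, the next error is therefore much larger than $\varepsilon$. The last $D$ features then remove the residual, so further cycles change almost nothing.

Transporting a vector by slowly turning projections is a classical device, used for example in [8, 9]. A vector transported in this way cannot grow. What grows here is the weight accumulated along its path, which feeds back through the next sample. ◇

**Remark 2.** Case (c) includes i.i.d. streams. Let each sample be Gaussian with probability $p^{-201}$ and zero otherwise. After $\lfloor Np^{201}/2\rfloor$ samples, w.h.p. between $N/3$ and $N$ are Gaussian, and the risk under the mixture is at least $\exp(p^{1/3-o(1)})$. The exponents $100$ and $200$ come from crude perturbation estimates and have not been optimized. ◇

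Zero samples lower the SPICE threshold in (3). Some such departure from Gaussian data is necessary for (8).

**Result 3.** *For i.i.d. zero-mean Gaussian data in which all features and the output have unit variance, online SPICE w.h.p. satisfies $\ln\mathcal R(\mathbf w_n)\le C(\ell\sqrt n+\ell^3)$ for all $n\le p$.*

*Proof.* See Appendix B. ∎

## 4 Bounded regressors

We now study online SPICE on bounded data, with no zero samples.

### 4.1 Growth of the risk

Let $p\ge3$ and $0<\delta\le1$. For inputs $x\in\{1,\dots,p\}$, define the features
$$\psi_j(x)=\delta\,1\{x=j\}+1\{x=j+1\},\qquad j=0,\dots,p-1,\tag{9}$$
which are visited in decreasing order of $j$. The output is $y=\psi_0(x)$. By Result 1, the exact minimizer has zero risk once the inputs $1$ and $2$ have both appeared.

Call an input sequence *ordered* if $x_1=x_2=1$ and its running maximum never increases by more than one.

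**Result 4.** *Suppose that the first $n\ge2$ inputs are ordered and have maximum $k\le p-1$. For every $L$, the online SPICE weights are*
$$w_j=-(-1/\delta)^j\ \ \text{for }1\le j\le k,\qquad w_j=0\ \ \text{otherwise}.\tag{10}$$
*The residual is zero, and the prediction error at input $k+1$ has magnitude $\delta^{-k}$.*

*Proof.* At $n=2$, the first nonzero column visited is that of $\psi_1$, which equals $\delta\mathbf y$. By (3), it receives weight $1/\delta$ and the residual vanishes. A repeated input keeps the residual at zero, so no weight moves.

When $k\ge2$ first appears, the residual is $-w_{k-1}\mathbf i_n$. The first nonzero column visited is that of $\psi_k$, which equals $\delta\mathbf i_n$. It receives weight $-w_{k-1}/\delta$, and the residual vanishes again. The prediction at $k+1$ is $w_k$, while the output there is zero. ∎

Geometrically distributed inputs produce ordered sequences often enough to make the risk grow.

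**Result 5.** *Let the inputs be i.i.d. with $\Pr\{x\ge k\}=q^{k-1}$ for $k=1,\dots,p$, and let $L\ge1$ be arbitrary.*

*(a) If $q=\frac12$ and $\delta=\frac14$, then*
$$\mathrm E[\mathcal R(\mathbf w_n)]\ge2^{-15}n^2\qquad\text{for all }4\le n\le2^p.$$
*The expected risk of the exact minimizer is at most $2(1+4n)^2(3/4)^n$.*

*(b) Fix $a\ge1$, and let $q=p^{-2}$ and $\delta=q^{a+1}$. With probability at least $1-4/p$,*
$$\mathcal R(\mathbf w_n)\ge n^a\qquad\text{for all }2\le n\le p^{2(p-2)},$$
*while the exact minimizer has zero risk for all $n\ge p^4$.*

*Proof.* See Appendix C. ∎

Thus $n$ can exceed $p$ by an exponential factor without making the iterate reliable.

**Remark 3.** It is remarked in [4] that the cycles converge to the global minimizer as $L\to\infty$. For $k\ge2$, the weights (10) are a fixed point that is not a minimizer, so that remark needs a qualification at zero residual. Stalling at a nondifferentiable point [10] and exponential growth in triangular systems [11] are both classical. Result 5 shows that the online method combines the two on i.i.d. data. ◇

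### 4.2 Divergence from the sparse predictor

The weights (10) fit the training data exactly. One more sample exposes them in the in-sample criterion (5) as well.

**Result 6.** *Let $p\ge3$, $L\ge1$ and $n\ge pL+1$. There is a stream with regressor entries in $\{0\}\cup[\frac12,1]$, whose output equals one feature, on which online SPICE has*
$$\Delta_\star\ge\frac{4^p}{2^{13}L^2n}.$$
*The right-hand side of (5) is at most $2/n$. Hence (5) can hold for the iterate on all such streams only if $L\ge2^{p-7}$.*

*Proof.* Use (9) with $\delta=\frac12$, and let the first $n-1$ inputs be $1,\dots,1,2,3,\dots,p-1$. By Result 4, $|w_{p-1}|=W=2^{p-1}$. Let sample $n$ repeat sample $n-1$, except that $\psi_{p-1}$ is increased by $1/(16L)$. The residual then has norm $\rho=W/(16L)$.

By (3), each step multiplies this norm by at most $(1+1/(n-1))^{1/2}$. It therefore stays below $2\rho$ during the $pL$ steps. The column of $\psi_{p-1}$ has norm at least $\frac12$, so each of its $L$ updates moves $w_{p-1}$ by at most $8\rho$. At the end, $|w_{p-1}|\ge W/2$.

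The last two residuals thus differ by at least $W/(32L)$, and
$$n\Delta_\star=\|\mathbf r\|^2\ge\tfrac12\big(W/(32L)\big)^2.$$
Finally, $V_n(\mathbf w_\star)=\|\mathbf y\|/\sqrt n\le1$. ∎

### 4.3 The worst case

Let $\mathcal S_\delta$ be the set of streams in which $|y_i|\le1$ and every nonzero regressor entry has magnitude in $[\delta,1]$. We call $1/\delta$ the dynamic range. A *descent method* is any rule that starts from $\mathbf w_0=\mathbf 0$, gives zero columns weight zero, and satisfies $V_i(\mathbf w_i)\le V_i(\mathbf w_{i-1})$. Online SPICE is a descent method for every $L$ and every updating order.

**Result 7.** *For $n\ge p+2$ and every $L$, online SPICE satisfies*
$$\boxed{\delta^{-p}\ \le\ \sup_{\mathcal S_\delta}|\varepsilon_n|\ \le\ (3n^2)^{p+1}\,\delta^{-p}.}\tag{11}$$
*The upper bound holds for every descent method. The exact minimizer satisfies $|\varepsilon_n|\le n/\delta$.*

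*Proof.* See Appendix D. ∎

For fixed $n$ and $p$, the worst-case error is therefore of exact order $\delta^{-p}$ as $\delta\to0$. Cyclic minimization has the largest exponent that any descent method can have.

## 5 Stable online learning

The proof of the upper bound also gives a remedy. It uses the determinant-based rule for rare recomputation of Abbasi-Yadkori, Pál and Szepesvári [12]. For $\mu,\mu_0>0$, define
$$\mathbf G_i=\operatorname{diag}(\mu^2\mathbf I_p,\mu_0^2)+\sum_{s\le i}\begin{bmatrix}\boldsymbol\phi_s\\y_s\end{bmatrix}\begin{bmatrix}\boldsymbol\phi_s\\y_s\end{bmatrix}^\top$$
and
$$U_i(\mathbf w)=\left\|\mathbf G_i^{1/2}\begin{bmatrix}\mathbf w\\-1\end{bmatrix}\right\|+\frac1{\sqrt i}\sum_{j=1}^p(\mathbf G_i)_{jj}^{1/2}|w_j|.\tag{12}$$

Given a horizon $n$ and a tolerance $\theta\in(0,1]$, take $\mu=\theta\delta/(2\sqrt n)$ and $\mu_0=\theta$. Minimize $U_i$ exactly at $i=1$. Do so again whenever $i\det\mathbf G_i$ exceeds $(1+\theta)^2$ times its value at the last solve. Otherwise keep the weights.

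**Result 8.** *On every stream in $\mathcal S_\delta$, this rule gives*
$$V_i(\mathbf w_i)\le(1+3\theta)\min_{\mathbf w}V_i(\mathbf w)+2\theta\qquad\text{for all }i\le n.$$
*It stores $O(p^2)$ numbers and uses $O(p^2)$ operations per sample, in addition to $O\big(\theta^{-1}p\ln\frac{2n}{\theta\delta}\big)$ minimizations of (12).*

*Proof.* See Appendix D. ∎

## 6 Conclusions

The guarantees of the SPICE minimizer do not extend to its online implementation. Although every step decreases a convex cost, the interaction between successive costs can amplify errors, and more cycles do not prevent this. We determined the exact worst-case exponent for bounded regressors and showed that the least-squares version is unstable even on i.i.d. Gaussian data. Occasional full solves restore stability with constant memory.

Our examples are designed for a fixed updating order, and Result 2 is asymptotic in $p$. They do not contradict convergence as $n\to\infty$ for a fixed distribution, or the coverage of split conformal intervals. We have not settled what happens under random orders, or whether the exponent $1/3$ in (8) is optimal.

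## Appendix A: Gaussian lower bound (8)

### A.1 Notation

Condition on the positions of the zero samples and delete their rows. Their only effects are to increase $n$ in (3) and to add cycles. Index the Gaussian samples by $m$.

Let $\mathbf s$ be the standard Gaussian vector that collects $\xi_1,\xi_2$, in this order, then the remaining $\xi_i$ and $z_k$, and one further variable for the part of $y$ that is independent of the features. Then
$$\boldsymbol\phi=\mathbf B\mathbf s,\qquad y=\mathbf d_0^\top\mathbf s,\qquad\mathcal R(\mathbf w)=\|\mathbf d_0-\mathbf B^\top\mathbf w\|^2.$$
Here $\|\mathbf d_0\|=1$ and the first entry of $\mathbf d_0$ is zero. The rows of $\mathbf B$ have unit norm, so $\|\mathbf B^\top\mathbf v\|\le\|\mathbf v\|_1$.

Let $\mathbf d_m=\mathbf d_0-\mathbf B^\top\mathbf w$, where $\mathbf w$ is held after the last cycle on $m$ samples. The one-step error is $\varepsilon_m=\gamma_m\|\mathbf d_{m-1}\|$, where $\gamma_m$ is the component of $\mathbf s_m$ along $\mathbf d_{m-1}$, or along a fixed direction if $\mathbf d_{m-1}=\mathbf 0$. Since $\mathbf d_{m-1}$ depends only on earlier samples, the $\gamma_m$ are i.i.d. standard Gaussian.

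Define the *reference cycle* as one least-squares cycle on the first $m$ rows, with target $\mathbf i_m$ and zero initial weights. Let $\mathbf h_m$ be its output and put $\mathbf H_m=\mathbf B^\top\mathbf h_m$. These vectors depend only on the regressors.

### A.2 Gain of the reference cycle

We show that w.h.p.
$$\|\mathbf H_m\|\ge A_m:=\ell^2\sqrt{N/m}\qquad\text{for all }5\le m\le N.\tag{13}$$
Fix such an $m$. Let $\mathbf g_k\in\mathbb R^m$ be the column of $z_k$, and let $R_k=\|\mathbf g_k\|$. Let $\mathbf r_k$ be the residual just after this column is visited, so that $\mathbf r_k\perp\mathbf g_k$.

*One arc.* Let $\omega_k\in(0,\pi)$ be the angle between $\mathbf g_{k-1}$ and $\mathbf g_k$. Let $\mathbf b_k$ be the unit vector along the part of $\mathbf g_k$ orthogonal to $\mathbf g_{k-1}$. The $k$th arc changes only the component of the residual in the plane of these two columns. That component starts as $(\mathbf b_k^\top\mathbf r_{k-1})\mathbf b_k$.

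Each step projects it onto the normal of the next column. This multiplies its signed length by the cosine of the angle between consecutive columns. If $\kappa_k$ is the product of these $M$ cosines, then
$$\mathbf r_{k-1}-\mathbf r_k=(\mathbf b_k^\top\mathbf r_{k-1})(\mathbf b_k-\kappa_k\mathbf n_k),\qquad\mathbf n_k=\cos\omega_k\,\mathbf b_k-\sin\omega_k\,\frac{\mathbf g_{k-1}}{R_{k-1}}.$$

The weights on the arc add a function $\alpha_kz_{k-1}+\beta_kz_k$ to the predictor, so the same difference equals $\alpha_k\mathbf g_{k-1}+\beta_k\mathbf g_k$. Taking the inner product with $\mathbf n_k\perp\mathbf g_k$ gives
$$\alpha_k=(\mathbf b_k^\top\mathbf r_{k-1})\,\frac{\kappa_k-\cos\omega_k}{R_{k-1}\sin\omega_k}.\tag{14}$$
The entry of $\mathbf H_m$ belonging to $z_{k-1}$ is $\beta_{k-1}+\alpha_k$, where $\beta_0$ is the weight on the feature $z_0$.

*Independence.* With $\operatorname{sign}(0)=1$, put
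$$\nu_k=\operatorname{sign}(\beta_{k-1})\,\mathbf b_k^\top\mathbf r_{k-1}/\|\mathbf r_{k-1}\|.$$
The residuals are almost surely nonzero. Given the columns up to $\mathbf g_{k-1}$, the variables $R_k,\omega_k,\mathbf b_k$ are independent, and $\mathbf b_k$ is uniform on the unit sphere of $\mathbf g_{k-1}^\perp$. The conditional law of $(R_k,\omega_k,\nu_k)$ is therefore a fixed product law, and all the $R_k,\omega_k,\nu_k$ are mutually independent. Moreover, $\nu_k$ is symmetric, with
$$\mathrm E\nu_k^2=\frac1{m-1},\qquad\mathrm E\nu_k^4=\frac3{m^2-1}.$$

*The turning angles.* The vectors
$$\mathbf a_l=\cos(l\vartheta)\mathbf g_{k-1}+\sin(l\vartheta)\mathbf g_k,\qquad\mathbf a_l'=-\sin(l\vartheta)\mathbf g_{k-1}+\cos(l\vartheta)\mathbf g_k$$
are independent standard Gaussian vectors for each $l$. Also, $\mathbf a_{l+1}$ is a positive multiple of $\mathbf a_l+\tan\vartheta\,\mathbf a_l'$. The sine of the angle between $\mathbf a_l$ and $\mathbf a_{l+1}$ is thus at most $\tan\vartheta\,\|\mathbf a_l'\|/\|\mathbf a_l\|$, and the angle is acute if this quantity is below one. Define
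$$S_k=\tan^2\vartheta\sum_{l=0}^{M-1}\frac{\|\mathbf a_l'\|^2}{\|\mathbf a_l\|^2},$$
which is a function of $(R_{k-1},R_k,\omega_k)$. Then $1-\kappa_k^2\le S_k$, and $S_k\le\frac12$ implies $\kappa_k\ge\frac12$. For $m\ge5$,
$$\mathrm E\frac{\|\mathbf a_l'\|^4}{\|\mathbf a_l\|^4}=\frac{m(m+2)}{(m-2)(m-4)}\le\frac{35}3,$$
so Minkowski's inequality gives $(\mathrm ES_k^2)^{1/2}\le C/M$.

*The residual survives.* The variable $\|\mathbf r_0\|^2$ is a product of three $\mathrm{Beta}(\frac{m-1}2,\frac12)$ variables. Each is below $x$ with probability at most $x^{(m-1)/2}$, because it stochastically dominates $\mathrm{Beta}(\frac{m-1}2,1)$. Taking $x=\ell^{-1/6}$ and summing over $m\ge5$ shows that w.h.p. $\|\mathbf r_0\|^2\ge\ell^{-1/2}$ for all these $m$.

Next, $\|\mathbf r_k\|^2=\|\mathbf r_{k-1}\|^2\big(1-\nu_k^2(1-\kappa_k^2)\big)$. For $k\le mK\le T$ this gives
$$\|\mathbf r_k\|^2\ge(1-Y)\|\mathbf r_0\|^2,\qquad Y=\sum_{i\le mK}\nu_i^2S_i.$$
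Terms of $Y$ at distance two or more are independent. Hence $\mathrm EY\le CK/M=o(1)$ and $\operatorname{Var}Y\le CK/(mM^2)$. By Chebyshev's inequality, summed over $m$, w.h.p.
$$\|\mathbf r_k\|^2\ge\tfrac12\ell^{-1/2}\qquad\text{for all }5\le m\le N,\ k\le mK.\tag{15}$$

*The weights accumulate.* Call arc $k$ *good* if
$$\nu_k\ge(2m)^{-1/2},\qquad\omega_k\ge\pi/2,\qquad S_k\le\tfrac12,\qquad R_{k-1}\le4\sqrt m.$$
The first event has probability at least $1/24$, by symmetry and the Paley–Zygmund inequality. It is independent of the other three, which hold together with probability at least $\frac12-\frac1{16}-o(1)$. An arc is thus good with probability at least $1/100$, independently over even $k$. By Hoeffding's inequality, at least $cmK$ of the first $mK$ arcs are good, except with probability $e^{-cmK}$. These probabilities sum to $o(1)$.

On a good arc, (14) shows that $\alpha_k$ has the sign of $\beta_{k-1}$ and that $|\alpha_k|\ge\|\mathbf r_{k-1}\|/(12m)$. With (15),
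$$\|\mathbf H_m\|^2\ge c\,mK\,\frac{\ell^{-1/2}}{m^2}\ge c\,\ell^{9/2}\frac Nm,$$
which proves (13).

### A.3 Further events

Call $m\ge5$ *poor* if $|\gamma_m|<10/A_m$. Let $\mathbf v_m$ be a unit vector that is supported on the first two coordinates, orthogonal to $\mathbf d_{m-1}$, and determined by it. W.h.p. the following hold for all $m\le N$.

**(E1)** *All column norms lie in $[p^{-2},p]$, and $|\gamma_m|\le p$.*

Each entry of the first row has magnitude below $p^{-2}$ with probability at most $p^{-2}$. The upper bounds follow from Markov's inequality for the squares. A union bound completes the argument.

**(E2)** *The product of the $p$ projections in a least-squares cycle has norm at most $p^{-100}$.*

The last $D$ columns have independent uniform directions. The expected squared Frobenius norm of the product of their projections is $m(1-1/m)^D\le Ne^{-p/(2N)}$, and Markov's inequality applies.

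**(E3)** *At most $m/(16\ell)$ of the indices up to $m$ are poor.*

Indices $i$ are poor independently, with probability at most $10/A_i\le10/\ell^2$. The expected number of poor indices up to $\ell^5$ is $O(\ell^{11/2}/\sqrt N)=o(1)$. For each $m>\ell^5$, Hoeffding's inequality bounds the failure probability by $e^{-c\ell^3}$.

**(E4)** *If $m\ge2$, then $|\mathbf v_m^\top\mathbf H_m|\ge p^{-11}$.*

Condition on the first $m-1$ samples. Let $(Q_{ij})$ be their Gram matrix for the first two features, and let $x_1,x_2$ be the new values of these features. Write $v_1,v_2$ for the first two entries of $\mathbf v_m$. Computing the first two steps of the reference cycle gives
$$\mathbf v_m^\top\mathbf H_m=\frac{P}{(Q_{11}+x_1^2)(Q_{22}+x_2^2)},$$
$$P=x_1\big[v_1(Q_{22}+x_2^2)-v_2Q_{12}\big]+v_2Q_{11}x_2.$$
When $Q_{11}\ge p^{-4}$, as in (E1), we have $\mathrm EP^2\ge2v_1^2+v_2^2Q_{11}^2\ge p^{-8}$.

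The Carbery–Wright inequality [13] states that a nonzero polynomial $P$ of degree at most three in independent standard Gaussian variables satisfies
$$\Pr\{|P|\le t(\mathrm EP^2)^{1/2}\}\le Ct^{1/3}.$$
With $t=p^{-3}$, we get $|P|\ge p^{-7}$ except with probability $C/p$. The denominator is at most $p^4$ on (E1), and a union bound over $m$ gives (E4).

### A.4 Induction over the samples

The rest of the proof is deterministic, given (13) and (E1)–(E4).

*An idealized update.* Put $\bar{\mathbf d}_m=\mathbf d_{m-1}-\varepsilon_m\mathbf H_m$. Then
$$\|\bar{\mathbf d}_m\|\ge\begin{cases}9\,\|\mathbf d_{m-1}\|&\text{if }m\ge5\text{ is not poor},\\ \frac12p^{-14}\|\mathbf d_{m-1}\|&\text{always}.\end{cases}\tag{16}$$
The first line follows from (13). For the second, (E1) gives $\|\mathbf H_m\|\le\|\mathbf h_m\|_1\le p^3$. If $|\gamma_m|\le\frac12p^{-3}$, the triangle inequality suffices. Otherwise, for $m\ge2$, take the inner product with $\mathbf v_m$ and use (E4). For $m=1$, the vector $\mathbf H_1$ is supported on the first coordinate and is orthogonal to $\mathbf d_0$.

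*Comparison with the actual update.* Suppose that $J\ge1$ cycles are run on the first $m$ samples. In all three cases, (3) and (E1) give
$$|\eta|\le\tau\|\mathbf r\|+\lambda,\qquad\tau=p^{-100},\qquad J\lambda\le p^{-98},$$
where $\lambda=0$ in cases (a) and (c).

Consider a cycle that starts with residual norm $\rho$. All of its residuals have norm at most $(1+\tau)^p(\rho+p\lambda)\le2(\rho+p\lambda)$, so every step has $|\eta|\le2(\tau\rho+\lambda)$. Projections are nonexpansive. The residuals therefore stay within $2p(\tau\rho+\lambda)$ of those of a least-squares cycle with the same start. By (E2), the final norm is at most $3p(\tau\rho+\lambda)$.

Let $\rho_i$ be the residual norm after $i$ cycles, and put $F=\tau\rho_0+J\lambda$. Summing the last bound and using $3p\tau\le\frac12$ gives
$$\sum_{i=1}^J\rho_i\le6pF.\tag{17}$$

Let $\rho_{\rm old}$ be the residual norm left on the first $m-1$ samples. In the first cycle, the residuals are within $\rho_{\rm old}+2pF$ of $\varepsilon_m$ times those of the reference cycle. A weight increment times its column is the difference of two consecutive residuals. By (E1), the increments of this cycle therefore differ from $\varepsilon_m\mathbf h_m$ by at most $2p^3(\rho_{\rm old}+2pF)$ in $\|\cdot\|_1$.

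In the same norm, the later cycles move the weights by at most $4p^3\sum_{i=1}^{J-1}(\rho_i+p\lambda)\le28p^4F$. Hence
$$\|\mathbf d_m-\bar{\mathbf d}_m\|\le2p^3\rho_{\rm old}+32p^4F.\tag{18}$$

*The induction.* Assume that
$$\|\mathbf d_{m-1}\|\ge p^{-60},\qquad\rho_{\rm old}\le p^{-20}\|\mathbf d_{m-1}\|.$$
Both hold for $m=1$. Then $\rho_0\le2p\|\mathbf d_{m-1}\|$ and $F\le2p^{-38}\|\mathbf d_{m-1}\|$, so the right-hand side of (18) is at most $\frac14p^{-14}\|\mathbf d_{m-1}\|$.

By (16), the ratio $\|\mathbf d_m\|/\|\mathbf d_{m-1}\|$ is at least $8>e^2$ when $m\ge5$ is not poor. It is always at least $\frac14p^{-14}\ge e^2p^{-15}$. By (17), the new residual satisfies
$$\rho_J\le12p^{-37}\|\mathbf d_{m-1}\|\le p^{-20}\|\mathbf d_m\|.$$
Multiplying the ratios obtained so far and using (E3) gives
$$\|\mathbf d_m\|\ge e^{2m}\,p^{-15(4+m/(16\ell))}\ge p^{-60}e^m.$$

This closes the induction. The last step is valid for any smaller positive number of cycles, so the bound also holds between Gaussian samples. The risk is at least $p^{-120}e^{2m}$, which gives (8). ∎

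## Appendix B: SPICE without zero samples

We use [14, Theorem 1]. If $\mathbf X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows and $\boldsymbol\Sigma$ has unit diagonal, then with probability at least $1-Ce^{-cn}$,
$$\frac{\|\mathbf X\mathbf v\|}{\sqrt n}\ge\frac14\|\boldsymbol\Sigma^{1/2}\mathbf v\|-9\sqrt{\frac{\ln d}n}\,\|\mathbf v\|_1\qquad\text{for all }\mathbf v.$$
We apply it to $\mathbf X=[\boldsymbol\Phi\ \ \mathbf y]$.

By Gaussian tail bounds and a union bound, the following hold w.h.p. for all $n\le p$:

- all data entries have magnitude at most $C\sqrt\ell$, and those in the first row at least $p^{-2}$;
- $\varepsilon_{n+1}^2\le C\ell\,\mathcal R(\mathbf w_n)$;
- if $n\ge\ell^2$, the displayed inequality holds and every $\|\mathbf c_j\|\ge\sqrt n/2$.

Put $Z_n=1+V_n(\mathbf w_n)$. For $n\ge\ell^2$ we have $1+\|\mathbf w_n\|_1\le2Z_n$, and so $\mathcal R(\mathbf w_n)\le C\ell Z_n^2/n$. The next sample adds at most $|\varepsilon_{n+1}|$ to the residual norm and multiplies the penalty by at most $1+C\ell/n$. Since the cycles do not increase the cost,
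$$Z_{n+1}\le(1+C\ell/\sqrt n)Z_n.$$

For every $n\le p$ we have $1+\|\mathbf w_n\|_1\le p^3Z_n$. For $n<\ell^2$ this gives $Z_{n+1}\le p^4Z_n$. Thus $\ln Z_n\le C(\ell^3+\ell\sqrt n)$, and $\mathcal R(\mathbf w_n)\le p^6Z_n^2$ proves Result 3. ∎

## Appendix C: Risk for bounded regressors

Set $T_1=2$. For $2\le j\le p$, let $T_j$ be the first time after $T_{j-1}$ at which the input is at least $j$. The gaps $T_j-T_{j-1}$ are independent geometric variables with means $q^{1-j}$.

Consider the events $x_1=1$, $x_2=1$ and $x_{T_j}=j$ for $2\le j\le p-1$. Each has probability $1-q$, and they are independent of each other and of the gaps. If they hold up to $j=k$ and $T_k\le n<T_{k+1}$, then Result 4 gives
$$\mathcal R(\mathbf w_n)\ge(1-q)\,q^k\,\delta^{-2k}.\tag{19}$$

*Part (a).* Choose $k$ with $2^{k+1}\le n<2^{k+2}$, so that $1\le k\le p-1$. The ordering events have joint probability $2^{-k-1}$. Since $\mathrm ET_k=2^k$, we have $T_k\le n$ with probability at least $\frac12$. The next gap exceeds $n$ with probability $(1-2^{-k})^n\ge4^{-4}$. By (19),
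$$\mathrm E[\mathcal R(\mathbf w_n)]\ge2^{-k-1}\cdot2^{-9}\cdot2^{-k-1}\cdot16^k\ge2^{-15}n^2.$$

The exact minimizer has zero risk unless input $1$ or $2$ is missing, which has probability at most $2(3/4)^n$. It always satisfies $\|\mathbf w\|_1\le\sqrt n\,V_n(\mathbf 0)/\delta\le4n$, so its risk is at most $(1+4n)^2$.

*Part (b).* All ordering events hold except with probability $pq$. Since $\mathrm ET_{k+1}\le2q^{-k}$, we have $T_{k+1}\le q^{-k-1}$ for all $1\le k\le p-1$, except with probability $2pq$. Also, $T_p>q^{-(p-2)}$ except with probability $q$. The total failure probability is at most $4/p$.

Otherwise, every $n$ in the stated range satisfies $T_k\le n<T_{k+1}\le q^{-2k}$ for some $1\le k\le p-1$. Then (19) gives
$$\mathcal R(\mathbf w_n)\ge(1-q)q^{-k}q^{-2ak}\ge n^a.$$
The exact minimizer has zero risk from time $T_2\le p^4$ on. This proves Result 5. ∎

## Appendix D: Worst-case bound (11) and the stable rule

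For $1\le s\le i$, all eigenvalues of $\mathbf G_s^{-1/2}\mathbf G_i\mathbf G_s^{-1/2}$ are at least one. Each is therefore at most their product, cf. [12]. Applying this to every term of (12) gives
$$\sqrt{s/i}\;U_s(\mathbf w)\le U_i(\mathbf w)\le\left(\frac{\det\mathbf G_i}{\det\mathbf G_s}\right)^{1/2}U_s(\mathbf w).\tag{20}$$
Moreover, $V_i\le U_i\le V_i+2\mu\|\mathbf w\|_1+\mu_0$. If $\mathbf w$ vanishes on the columns that are zero at time $i$, then $\|\mathbf w\|_1\le\sqrt i\,V_i(\mathbf w)/\delta$, and so
$$U_i(\mathbf w)\le\big(1+2\mu\sqrt i/\delta\big)V_i(\mathbf w)+\mu_0.\tag{21}$$

*Proof of Result 7.* Take $\mu=\delta/(2n^{3/2})$ and $\mu_0=1$, and put $a_i=V_i(\mathbf w_{i-1})$. Then $a_1\le1$ and $|\varepsilon_n|\le a_n$. For a descent method, (20) and (21) give
$$a_{i+1}\le\left(\frac{\det\mathbf G_{i+1}}{\det\mathbf G_i}\right)^{1/2}\Big[\big(1+\tfrac1n\big)a_i+1\Big].$$
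Iterating, and then using Hadamard's determinant inequality, we obtain
$$a_n\le2n\left(\frac{\det\mathbf G_n}{\det\mathbf G_0}\right)^{1/2}\le2n\sqrt{n+1}\left(1+\frac{4n^4}{\delta^2}\right)^{p/2}\le(3n^2)^{p+1}\delta^{-p}.$$

For the lower bound, use (9) with $p+1$ inputs and delete the feature $\psi_0$, whose weight never moves. This leaves $p$ features. By Result 4, the inputs $1,\dots,1,2,\dots,p+1$ give $|\varepsilon_n|=\delta^{-p}$.

The exact minimizer at time $n-1$ has cost at most $\sqrt{n-1}$. Hence $\|\mathbf w\|_1\le(n-1)/\delta$ and $|\varepsilon_n|\le n/\delta$. ∎

*Proof of Result 8.* Let $s\le i$ be the time of the latest solve, and let $\mathbf v$ minimize $V_i$. Using (20) twice, the optimality of $\mathbf w_i$ for $U_s$, and then (21),
$$V_i(\mathbf w_i)\le\left(\frac{i\det\mathbf G_i}{s\det\mathbf G_s}\right)^{1/2}U_i(\mathbf v)\le(1+\theta)\big[(1+\theta)V_i(\mathbf v)+\theta\big].$$
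This implies the stated bound.

The quantity $i\det\mathbf G_i$ grows by more than $(1+\theta)^2$ between solves, and by at most $n(1+n/\mu^2)^p(1+n/\mu_0^2)$ in total. This bounds the number of solves. The matrix $\mathbf G_i$, its inverse and its determinant are maintained by rank-one updates in $O(p^2)$ operations. ∎
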